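# A DIRECT PROOF OF EXISTENCE AND STABILITY FOR PARAMETRIC CONTROLLED MONOTONE EVOLUTION EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Papageorgiou's two theorems on parametric control systems driven by strongly monotone operators in a compact evolution triple: a min-max control exists, and the optimal value is continuous in the parameter. The operators are equicontinuous in time and $G$-continuous in the parameter. We identify the limit equation from one energy inequality with test vectors constant in time, so no theory of parabolic $G$-convergence is needed. The cost is convex in the control and jointly sequentially lower semicontinuous, the control space carrying its weak topology. These two conditions are only partly explicit in the original statements, and examples show that they cannot be dropped.

*AMS subject classification:* Primary 49J35, 49K40. Secondary 34G20, 47H05.

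*Key words and phrases:* Evolution triple, monotone operator, $G$-convergence, Minty's argument, lower semicontinuity, value function.

## 1. Introduction

This paper gives a direct proof of the main results of Papageorgiou [12], Theorems 3 and 4 of that work.

Let $T=[0,b]$, let $(X,H,X^*)$ be an evolution triple with compact embeddings, and let $E$ be a nonempty metric space of parameters. The system is

$$\left\{\begin{array}{c}\dot x(t)+A(t,x(t),\lambda)=f(t,x(t),\lambda)u(t)\ \text{ a.e. on }T,\\ x(0)=x_0(\lambda),\quad u(t)\in U(t)\ \text{ a.e. on }T.\end{array}\right\}\tag{1}$$

Write $S_U$ for the set of measurable selections of $U$, and $x(\lambda,u)$ for the solution of (1). With the cost

$$J(\lambda,u)=\int_0^b L(t,x(\lambda,u)(t),\lambda,u(t))\,dt,$$

the two problems are

$$\beta=\inf_{u\in S_U}\sup_{\lambda\in E}J(\lambda,u),\tag{$P_1$}$$

$$m_1(\lambda)=\inf_{u\in S_U}J(\lambda,u).\tag{$P_2$}$$

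Under the hypotheses of section 3, the first infimum is attained (Theorem 3). If $L$ is also continuous in $(x,\lambda)$ and satisfies a local integrable bound, the second is attained and $m_1$ is continuous (Theorem 4).

The hypotheses are those of [12], with two points made explicit. First, $L$ must be convex in $u$. This is assumed in Theorem 4 of [12] and holds in its examples, but is missing from the list for Theorem 3. Second, the joint lower semicontinuity of $L$, for which [12] names no topology, must refer to the weak topology of the control space. These are the usual conditions for the strong-weak semicontinuity theorem invoked in [12]. Theorem 3 is false without the first, and both theorems are false without the second (section 4).

The difficulty is to pass to the limit in (1) when the operators only $G$-converge at each fixed time. In [12] this step is delegated to Kolpakov's theorem [6], according to which elliptic $G$-convergence implies convergence of the parabolic solutions. That theorem is applied to an auxiliary sequence of evolution equations, whose solutions are then compared with the states by a further energy estimate. The cost is treated by embedding $E$ in a Banach space and quoting Balder [1].

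The link between elliptic and parabolic $G$-convergence has been studied by Colombini-Spagnolo [4] and Zhikov-Kozlov-Oleinik [17] for linear operators. For monotone operators in divergence form, Pankov [11], Svanstedt [14] and Maione-Paronetto-Vecchi [8] obtain it within a parabolic $G$-compactness theory. Among later works on control, Papageorgiou-Rădulescu-Repovš [13] again use parabolic $G$-convergence, while Du-Mordukhovich-Zeng [5], for a different class of systems, assume convergence of the underlying semigroups.

Here we freeze a time $s$ and estimate the distance from the state to the solution of a stationary problem at time $s$. Since this test vector does not depend on $t$, it needs no differentiation or smoothing. The resulting inequality (2) handles the varying operators and the weakly convergent right-hand sides together. It replaces Kolpakov's theorem, the auxiliary equations and the comparison estimate. The semicontinuity of the cost is also proved directly, so the argument uses only the textbook facts of section 2.

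The devices are classical. The test vectors are Tartar's oscillating test functions [10]. The inequality is of the kind that defines Bénilan's integral solutions [2], and we conclude from it by Minty's argument [9]. The use of Mazur's lemma for integral functionals is found in Berkovitz [3]. Our contribution is their arrangement into a short, complete proof.

## 2. Preliminaries

All spaces are real. The separable reflexive Banach space $X$ embeds densely and compactly into the Hilbert space $H$, so that $X\subseteq H\subseteq X^*$. The three norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$. The duality $\langle\cdot,\cdot\rangle$ between $X^*$ and $X$ agrees on $H\times X$ with the inner product $(\cdot,\cdot)$ of $H$. Controls take values in a separable reflexive Banach space $Y$, written $Y_w$ when it carries the weak topology. We fix $2\le p<\infty$ and $1/p+1/q=1$, and put

$$W=\{x\in L^p(T,X):\dot x\in L^q(T,X^*)\}.$$

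Bijections $A_n:X\to X^*$ are said to *$G$-converge* to a bijection $A$ if $A_n^{-1}h\to A^{-1}h$ weakly in $X$ for every $h\in X^*$. By compactness, this convergence is strong in $H$.

We use the following standard facts.

**(F1)** The space $W$ is reflexive. It embeds continuously into $C(T,H)$ and compactly into $L^p(T,H)$. For $y\in W$, the function $|y|^2$ is absolutely continuous and $\frac12\frac{d}{dt}|y|^2=\langle\dot y,y\rangle$ a.e. (see [7] and [16, Chapter 23]).

**(F2)** Let $A(t):X\to X^*$ be monotone, hemicontinuous and measurable in $t$. Suppose that $\|A(t)v\|_*\le C(1+\|v\|^{p-1})$ and $\langle A(t)v,v\rangle\ge c\|v\|^p-C$, with $c>0$. Then for $g\in L^q(T,X^*)$ and $x_0\in H$, the problem $\dot x+A(t)x=g$, $x(0)=x_0$ has exactly one solution in $W$ (see [7] and [16, Theorem 30.A]).

**(F3)** A measurable multifunction from $T$ into $Y$ with nonempty closed values has a measurable selection (see [15]).

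We also use Lebesgue's differentiation theorem for Bochner integrals, Mazur's lemma, and the fact that a convex lower semicontinuous (l.s.c.) function $Y\to\mathbf R\cup\{+\infty\}$ is the supremum of its continuous affine minorants.

## 3. Main results

Below, $B$ is an arbitrary compact subset of $E$, and an inequality whose data carry the index $B$ is required for all $\lambda\in B$.

$H(A)$: The operator $A:T\times X\times E\to X^*$ satisfies:

1. $\|A(t+\tau,x,\lambda)-A(t,x,\lambda)\|_*\le\omega(\tau)(1+\|x\|^{p-1})$, where $\omega(\tau)\to0$ as $\tau\downarrow0$;
2. $A(t,\cdot,\lambda)$ is hemicontinuous;
3. $\langle A(t,x,\lambda)-A(t,y,\lambda),x-y\rangle\ge c_{1B}\|x-y\|^p$, with $c_{1B}>0$;
4. $\|A(t,x,\lambda)\|_*\le c_{2B}(1+\|x\|^{p-1})$;
5. if $\lambda_n\to\lambda$, then $A(t,\cdot,\lambda_n)$ $G$-converges to $A(t,\cdot,\lambda)$ for every $t$.

The modulus $\omega$ is written $O(\tau)$ in [12]. Only small $\tau$ matter, so we may take $\omega$ nondecreasing.

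$H(f)$: The map $f:T\times H\times E\to\mathcal L(Y,H)$ satisfies:

1. $t\mapsto f(t,x,\lambda)u$ is measurable for each $u\in Y$;
2. $\|f(t,x,\lambda)\|_{\mathcal L}\le a_B(t)+b_B|x|^{2/q}$ a.e., with $a_B\in L^q(T)$;
3. $\|f(t,x,\lambda)-f(t,y,\lambda)\|_{\mathcal L}\le k_B(t)|x-y|$ a.e., with $k_B\in L^1(T)$;
4. $\lambda\mapsto f(t,x,\lambda)u$ and $\lambda\mapsto f(t,x,\lambda)^*h$ are continuous for $u\in Y$ and $h\in H$.

$H(U)$: $U$ is a measurable multifunction with nonempty closed convex values contained in $\{u\in Y:\|u\|_Y\le M\}$.

$H_0$: $x_0:E\to H$ is continuous.

For $(P_1)$ the hypotheses on the cost are the following.

$H(L)$: The integrand $L:T\times H\times E\times Y\to\mathbf R\cup\{+\infty\}$ satisfies:

1. $L$ is measurable;
2. $L(t,\cdot,\cdot,\cdot)$ is sequentially l.s.c. on $H\times E\times Y_w$ and convex in $u$;
3. $L(t,x,\lambda,u)\ge\varphi_B(t)-c_{3B}(|x|+\|u\|_Y)$, with $\varphi_B\in L^1(T)$.

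$H_1$: $\sup_{\lambda\in E}J(\lambda,u)<\infty$ for some $u\in S_U$.

For $(P_2)$ they are replaced by the following.

$H(L)_1$: The integrand $L$ is real-valued and satisfies:

1. $L$ is measurable in $(t,u)$;
2. $L(t,\cdot,\cdot,\cdot)$ is sequentially l.s.c. on $H\times E\times Y_w$;
3. $L$ is continuous in $(x,\lambda)$;
4. $L$ is convex in $u$;
5. for each $r>0$ there is $\psi_{rB}\in L^1(T)$ with $|L(t,x,\lambda,u)|\le\psi_{rB}(t)$ a.e. whenever $|x|\le r$ and $\|u\|_Y\le M$.

Under $H(L)_1$, the integrand is a Carathéodory function of $((t,u),x)$ for each $\lambda$, so $J$ is again well defined.

By (F3) and $H(U)$, the set $S_U$ is nonempty, bounded, closed and convex in the separable reflexive space $L^2(T,Y)$. We give it the weak topology, in which it is compact and metrizable. Since $S_U$ is bounded in $L^\infty(T,Y)=L^1(T,Y^*)^*$, this is also its weak\* topology.

Let us check that (1) has a unique solution $x(\lambda,u)\in W$. For $y\in C(T,H)$, let $\Phi y$ be the solution given by (F2) with right-hand side $f(\cdot,y,\lambda)u$ and initial value $x_0(\lambda)$. Put $\kappa(t)=2M\int_0^tk_{\{\lambda\}}$, and norm $C(T,H)$ by $N(y)=\max_t e^{-\kappa(t)}|y(t)|$. Monotonicity and $H(f)(3)$ give

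$$|\Phi y-\Phi z|^2(t)\le\int_0^t\dot\kappa\,|y-z|\,|\Phi y-\Phi z|\,ds\le\tfrac12e^{2\kappa(t)}N(y-z)\,N(\Phi y-\Phi z).$$

So $\Phi$ is a contraction, and $x(\lambda,u)$ is its unique fixed point.

The main step is the following passage to the limit.

**Lemma.** *Assume $H(A)$. Let $\lambda_n\to\lambda$ in $E$, $x_n\to x$ weakly in $W$, and $g_n\to g$ weakly in $L^q(T,H)$. If $\dot x_n+A(t,x_n,\lambda_n)=g_n$ a.e. for every $n$, then $\dot x+A(t,x,\lambda)=g$ a.e.*

**Proof.** By (F1), $x_n\to x$ in $L^p(T,H)$. Passing to a subsequence, we have $x_n(t)\to x(t)$ in $H$ for all $t$ in a set $D\subseteq(0,b)$ of full measure. Put $\xi=g-\dot x$. Fix $s\in D$ which is a Lebesgue point of the three functions

$$x\in L^1(T,X),\qquad \xi\in L^1(T,X^*),\qquad\langle\xi,x\rangle\in L^1(T).$$

Almost every $s$ qualifies, so it suffices to prove that $\xi(s)=A(s,x(s),\lambda)$.

Write $A_n(t)=A(t,\cdot,\lambda_n)$, and let $B=\{\lambda,\lambda_1,\lambda_2,\dots\}$. Given $v\in X$, set

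$$h=A(s,v,\lambda),\qquad v_n=A_n(s)^{-1}h,\qquad y_n(t)=x_n(t)-v_n.$$

By $H(A)(5)$, $v_n\to v$ weakly in $X$ and strongly in $H$. In particular $K=1+\sup_n\|v_n\|^{p-1}$ is finite. The equation, $H(A)(1)$, $H(A)(3)$ and Young's inequality give, for a.e. $t>s$,

$$\begin{aligned}\tfrac12\tfrac{d}{dt}|y_n|^2&=\langle g_n-h,y_n\rangle+\langle A_n(s)v_n-A_n(t)v_n,y_n\rangle-\langle A_n(t)x_n-A_n(t)v_n,y_n\rangle\\&\le\langle g_n-h,y_n\rangle+K\omega(t-s)\|y_n\|-c_{1B}\|y_n\|^p\\&\le\langle g_n-h,y_n\rangle+C\,\omega(t-s)^q,\end{aligned}\tag{2}$$

where $C$ is independent of $n$ and $t$.

Integrate (2) over $[s,r]$, where $r\in D$ and $r>s$, and let $n\to\infty$. The term containing $g_n$ converges because $y_n\to x-v$ strongly in $L^p(T,H)$. The term containing $h$ converges because $y_n\to x-v$ weakly in $L^p(T,X)$. Hence

$$\tfrac12|x(r)-v|^2-\tfrac12|x(s)-v|^2\le\int_s^r\langle g-h,x-v\rangle\,dt+C(r-s)\,\omega(r-s)^q.$$

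By (F1), the left side equals $\int_s^r\langle\dot x,x-v\rangle\,dt$. Therefore

$$\frac1{r-s}\int_s^r\langle\xi-h,x-v\rangle\,dt\ge-C\,\omega(r-s)^q.$$

Expanding the bracket shows that $s$ is a Lebesgue point of the integrand, whatever $v$ and $h$ are. Letting $r\downarrow s$ in $D$, we obtain

$$\langle\xi(s)-A(s,v,\lambda),\,x(s)-v\rangle\ge0\qquad\text{for every }v\in X.$$

Take $v=x(s)-\delta w$ with $w\in X$ and $\delta>0$, divide by $\delta$, and let $\delta\downarrow0$. Hemicontinuity gives $\langle\xi(s)-A(s,x(s),\lambda),w\rangle\ge0$ for all $w\in X$. Thus $\xi(s)=A(s,x(s),\lambda)$. Q.E.D.

The continuity of the solution map now follows from the usual energy bound.

**Proposition 1.** *Assume $H(A)$, $H(f)$, $H(U)$ and $H_0$. If $(\lambda_n,u_n)\to(\lambda,u)$ in $E\times S_U$, then the states $x_n=x(\lambda_n,u_n)$ are bounded in $C(T,H)$ and converge to $x(\lambda,u)$ in $L^p(T,H)$.*

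**Proof.** Let $B=\{\lambda,\lambda_1,\lambda_2,\dots\}$ and $g_n=f(\cdot,x_n,\lambda_n)u_n$. Then $|g_n|^q\le C(a_B^q+|x_n|^2)$. Testing the equation with $x_n$ and using $H(A)(3)$, $H(A)(4)$ and Young's inequality, we get

$$\tfrac12\tfrac d{dt}|x_n|^2+c_{1B}\|x_n\|^p\le\langle g_n-A(t,0,\lambda_n),x_n\rangle\le\tfrac12c_{1B}\|x_n\|^p+C(1+a_B^q+|x_n|^2).$$

By $H_0$ and Gronwall's inequality, $(x_n)$ is bounded in $C(T,H)$ and in $L^p(T,X)$. The equation and $H(A)(4)$ then bound it in $W$.

So every subsequence has a further subsequence along which $x_n\to x$ weakly in $W$, strongly in $L^p(T,H)$, and a.e. in $H$. Evaluation at $0$ is a bounded linear map $W\to H$, so $x(0)=x_0(\lambda)$.

Let $h\in L^p(T,H)$. By $H(f)(3)$ and $H(f)(4)$,

$$f(t,x_n(t),\lambda_n)^*h(t)\to f(t,x(t),\lambda)^*h(t)\quad\text{in }Y^*\text{ for a.e. }t.$$

These functions are dominated by $(a_B+C)|h|\in L^1(T)$, so they converge in $L^1(T,Y^*)$. Pairing them with the bounded, weak\* convergent sequence $(u_n)$ gives $\int_0^b(g_n,h)\,dt\to\int_0^b(f(t,x,\lambda)u,h)\,dt$. Thus $g_n\to f(\cdot,x,\lambda)u$ weakly in $L^q(T,H)$.

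By the Lemma, $x$ solves (1). Hence $x=x(\lambda,u)$, and the whole sequence converges. Q.E.D.

We turn to the cost.

**Proposition 2.** *Assume $H(A)$, $H(f)$, $H(U)$, $H_0$, and either $H(L)$ or $H(L)_1$. Then $J:E\times S_U\to\mathbf R\cup\{+\infty\}$ is l.s.c.*

**Proof.** Let $(\lambda_n,u_n)\to(\lambda,u)$ with $J(\lambda_n,u_n)\le\theta<\infty$, and let $x_n$ and $x$ be the corresponding states. We must show that $J(\lambda,u)\le\theta$. By Proposition 1 we may assume that $x_n(t)\to x(t)$ a.e. The states and controls are uniformly bounded, so by $H(L)(3)$ or $H(L)_1(5)$ the functions

$$\ell_n(t)=L(t,x_n(t),\lambda_n,u_n(t))$$

have a common integrable lower bound.

Mazur's lemma provides finite convex combinations $\bar u_n=\sum_{k\ge n}\mu_{nk}u_k$ with $\|\bar u_n-u\|_{L^2(T,Y)}\le2^{-n}$. In particular $\bar u_n(t)\to u(t)$ a.e. Put $\bar\ell_n=\sum_{k\ge n}\mu_{nk}\ell_k$.

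Fix $t$ outside the exceptional null sets, and let $\alpha$ be a continuous affine minorant of $L(t,x(t),\lambda,\cdot)$. Then

$$\liminf_n\,[\ell_n(t)-\alpha(u_n(t))]\ge0.\tag{3}$$

Indeed, choose a subsequence that realizes the lower limit and along which the bounded sequence $u_n(t)$ converges weakly, say to $w$. By the semicontinuity of $L$, the limit is at least $L(t,x(t),\lambda,w)-\alpha(w)\ge0$.

Since $\alpha$ is affine,

$$\bar\ell_n(t)-\alpha(\bar u_n(t))\ge\inf_{k\ge n}[\ell_k(t)-\alpha(u_k(t))].$$

So (3) gives $\liminf_n\bar\ell_n(t)\ge\alpha(u(t))$. Taking the supremum over $\alpha$ yields $\liminf_n\bar\ell_n(t)\ge L(t,x(t),\lambda,u(t))$. By Fatou's lemma,

$$J(\lambda,u)\le\liminf_n\int_0^b\bar\ell_n\,dt\le\theta.$$

Q.E.D.

The two theorems follow by the direct method, as in [12].

**Theorem 3.** *Under $H(A)$, $H(f)$, $H(U)$, $H_0$, $H(L)$ and $H_1$, the infimum in $(P_1)$ is finite and attained.*

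**Proof.** By Proposition 2, the function $u\mapsto\sup_\lambda J(\lambda,u)$ is a supremum of l.s.c. functions with values in $\mathbf R\cup\{+\infty\}$. It is therefore l.s.c. and attains its minimum on the compact set $S_U$. The minimum is finite by $H_1$. Q.E.D.

**Theorem 4.** *Under $H(A)$, $H(f)$, $H(U)$, $H_0$ and $H(L)_1$, the infimum in $(P_2)$ is attained for every $\lambda\in E$, and $m_1:E\to\mathbf R$ is continuous.*

**Proof.** The function $J(\lambda,\cdot)$ is finite and l.s.c. on the compact set $S_U$, so it has a minimizer.

Let $\lambda_n\to\lambda$, and let $u_n$ minimize $J(\lambda_n,\cdot)$. Pass to a subsequence that realizes $\liminf_n m_1(\lambda_n)$ and along which $u_n\to u$ in $S_U$. Proposition 2 gives

$$m_1(\lambda)\le J(\lambda,u)\le\liminf_n m_1(\lambda_n).$$

So $m_1$ is l.s.c.

For fixed $u$, the function $J(\cdot,u)$ is continuous. This follows from Proposition 1, $H(L)_1(3)$ and $H(L)_1(5)$, by dominated convergence along subsequences on which the states converge a.e. Hence $m_1$, an infimum of continuous functions, is also upper semicontinuous. Q.E.D.

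**Remarks.** (a) Theorem 3 uses Proposition 2 only for constant sequences $\lambda_n=\lambda$, and then one may take $v_n=v$ in the Lemma. So that theorem holds without $H(A)(5)$, $H(f)(4)$ and $H_0$.

(b) Theorem 4 of [12] prints $(P_1)$ where the context indicates $(P_2)$. The literal statement holds as well: under $H(L)_1$, the proof of Theorem 3 shows that the infimum in $(P_1)$, possibly $+\infty$, is attained.

## 4. Applications and counterexamples

The first example illustrates the theorems. The other two justify the conditions on $L$ discussed in section 1.

**(A) Homogenization.** Let $Z=(0,1)$, $E=[0,1]$, $X=W_0^{1,p}(Z)$ and $H=Y=L^2(Z)$. Let $a(t,y)$ be continuous and positive on $T\times\mathbf R$, and $1$-periodic in $y$. Define the oscillating coefficients and their classical one-dimensional effective coefficient by

$$a_\lambda(t,z)=a(t,z/\lambda)\quad(\lambda>0),\qquad a_0(t,z)=\Big(\int_0^1a(t,y)^{1-q}\,dy\Big)^{1-p}.$$

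Consider the system

$$x_t-(a_\lambda|x_z|^{p-2}x_z)_z=u,\qquad x|_{T\times\partial Z}=0,\qquad x(0)=x_0\in H,\qquad|u(t)|\le1,$$

with $L=|x|^2+|u|^2$. The coefficients lie between two positive constants and are equicontinuous in $t$, which gives $H(A)(1)$–$(4)$. The operators are bijective by the Browder-Minty theorem.

To check $H(A)(5)$, fix $t$, let $\lambda_n\to\lambda$, and write $h\in X^*$ as $h=-F'$ with $F\in L^q(Z)$. The vectors $v_n=A(t,\cdot,\lambda_n)^{-1}h$ are bounded in $X$ and satisfy $a_{\lambda_n}|v_n'|^{p-2}v_n'=F+\gamma_n$, with bounded constants $\gamma_n$. Equivalently,

$$v_n'=a_{\lambda_n}^{1-q}\cdot|F+\gamma_n|^{q-1}\operatorname{sign}(F+\gamma_n).$$

Along a subsequence, $\gamma_n\to\gamma$ and $v_n\to v$ weakly in $X$. The first factor converges weak\* in $L^\infty(Z)$ to $a_\lambda^{1-q}$, and the second converges strongly in $L^p(Z)$. Hence $A(t,v,\lambda)=h$. This determines $v$, so the whole sequence converges weakly.

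The remaining hypotheses are immediate, with $H_1$ following from Proposition 1 and the compactness of $E$. Thus a min-max control exists, and $m_1(\lambda)\to m_1(0)$ as $\lambda\to0$.

**(B) Convexity cannot be omitted from Theorem 3.** This is a version of Bolza's classical example. Take $X=H=Y=\mathbf R$, $p=2$, a one-point space $E$, and

$$\dot x+x=u,\qquad x(0)=0,\qquad|u|\le1,\qquad L=x^2+|1-u^2|.$$

Every hypothesis of Theorem 3 holds except convexity. The controls $u_n(t)=\operatorname{sign}\sin nt$ tend to $0$ in $S_U$, so their states tend to $0$ in $L^2(T)$ by Proposition 1. Hence $\beta=0$. A control of zero cost would have $|u|=1$ a.e. and $x=0$. But $x=0$ forces $u=0$, so no optimal control exists.

**(C) The weak topology on $Y$ cannot be replaced by the norm topology.** Take $X=H=\mathbf R$, $p=2$, $E=[0,1]$ and $Y=\mathbf R\times L^2(\mathbf R)$. Write $u=(u^1,u^2)$, and consider

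$$\dot x+x=u^1,\qquad x(0)=0,\qquad|u^1|\le1,\qquad\|u^2\|_{L^2}\le1.$$

For $r\ne0$, let $\eta(r)$ be the indicator function of $[1/r,1/r+1]$, and let $\eta(0)=0$. The map $\eta:\mathbf R\to L^2(\mathbf R)$ is bounded and weakly continuous. So $(r,w)\mapsto(\eta(r),w)_{L^2}$ is jointly norm continuous, and it is linear in $w$. Consequently both integrands below satisfy all the hypotheses of section 3 with $Y$ in place of $Y_w$.

For $L=(\eta(\lambda),u^2)_{L^2}$, we have $m_1(\lambda)=-b$ when $\lambda>0$, whereas $m_1(0)=0$. The conclusion of Theorem 4 fails.

For $L=|x|+(\eta(x),u^2)_{L^2}$, we have $L>-1$ at every admissible point, so $J>-b$. For $0<\varepsilon\le1$, the choice $u^1=\varepsilon$ produces the state $x(t)=\varepsilon(1-e^{-t})$. Taking $u^2(t)=-\eta(x(t))$ then gives $J\le(\varepsilon-1)b$. Thus $\beta=-b$ is not attained, and the conclusion of Theorem 3 fails.
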